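# How Much Nesterov Acceleration Survives in Adan? The Exact Exponent Is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adan is obtained by rewriting Nesterov's method and then dividing its step by the root of a moving second moment. The rewriting is exact, but it has not been known whether acceleration survives the division. We answer this question for convex problems. Suppose that the stabilizer $\varepsilon$ is zero and that the hyperparameters depend only on the horizon $K$ and the radius $R$ of a sublevel set. Then the last iterate of Adan has error $\tilde O(\|L\|_1R^2K^{-4/3}+\|\sigma\|_1RK^{-1/2})$, where $L$ and $\sigma$ are the unknown coordinatewise smoothness and noise levels. No learning rate and momentum coefficient improve the exponent $4/3$ while keeping the optimal noise term. Under Hölder smoothness of order $\nu$, the same run attains the exponent of Nesterov's universal method exactly when $\nu\le1/5$. A stabilizer of order $LRK^{-3/2}$ restores the full rate $K^{-2}$. We also prove an accelerated linear rate for Adan's proximal step with any convex regularizer.

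## 1 Introduction

Most deep networks are trained by optimizers that divide a moving average of gradients by the root of a moving average of their squares. Adan, due to Xie, Zhou, Li, Lin and Yan [1], brings Nesterov acceleration into this family. It rewrites Nesterov's method in terms of a corrected gradient $g_k+(1-\beta)(g_k-g_{k-1})$ and feeds this vector into both averages.

However, the equivalence with Nesterov's method [1, Lemma 1] is proved before the denominator is inserted. The theorems of [1] concern nonconvex stationarity, under parameters that keep the denominator almost constant from one step to the next. When $\varepsilon$ is negligible, the denominator can grow by an arbitrary factor in a single step, and nothing keeps the effective step size below the inverse smoothness. So we ask: *is Adan still an accelerated method once its denominator is allowed to move?*

**Table 1.** Smooth convex problems. Logarithmic factors are omitted.

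| Method | Adan's update | Needs smoothness constant | Needs noise level | Error |
|---|---|---|---|---|
| Universal accelerated methods [3–5] | no | no | no | $K^{-2}+\sigma K^{-1/2}$ |
| Adan, $\varepsilon=0$ (Corollary 1) | yes | no | no | $K^{-4/3}+\sigma K^{-1/2}$, tight by Theorem 2 |
| Adan, $\varepsilon\approx LRK^{-3/2}$ (Corollary 1) | yes | yes | no | $K^{-2}+\sigma K^{-1/2}$ |

**This paper makes three contributions.**

Firstly, scale-invariant Adan accelerates. It reaches accuracy $\epsilon$ on smooth convex problems in $\tilde O(\epsilon^{-3/4})$ steps, and it adapts to noise and nonsmoothness. It uses no projection, clipping, restart or averaging. To our knowledge, this is the first rate faster than $1/K$ on general smooth convex problems for a scale-invariant optimizer of the Adam family.

Secondly, the exponent is exact. A coordinate that has seen only tiny gradients can reach speed $RK^{-2/3}$ and then run into a region of high curvature. We show that it cannot move faster, and that such a collision can occur at the last step.

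Finally, full acceleration returns once the denominator dominates the curvature. This remains true with an arbitrary convex regularizer in the proximal step, even if the metric keeps jumping upward forever.

## 2 Related Work

Nesterov's universal method [2] has rate $K^{-(1+3\nu)/2}$ for $\nu$-Hölder gradients. AcceleGrad [3], UniXGrad [4] and their successors [5, 6] adapt to smoothness and noise, in some cases coordinatewise. These methods precondition each gradient and then average the iterates. Adan averages the gradients and then preconditions, so their analyses do not apply to it.

Dereich, Jentzen and Riekert [7] prove a local accelerated rate for Adam. Yu, Chen and Xu [8] obtain acceleration for a deterministic reformulation of Adam. Ibragimov and Jentzen [9] prove convergence of bounded Adan trajectories on Kurdyka–Łojasiewicz functions with $\varepsilon>0$. Zhu and Huang [10] treat proximal Adam under an alignment assumption on the momentum. Accelerated variable-metric proximal methods [11] require the increases of the metric to be summable.

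Our proofs use several known ideas. The kinetic energy comes from continuous-time analyses of Adam [12]. Its discrete balance is an optimistic version of the interpretation of Adam as discounted follow-the-regularized-leader [13]. The dissipation caused by gradient correction was identified in [14], and the clock in our lower bound is a zero-chain [15]. The new ingredients are a speed limit (Lemma 2) and the use of that dissipation to pay for the growth of the denominator.

## 3 Methodology

### 3.1 Preliminaries

We minimize a convex function $f$ on $\mathbb R^d$. Vector operations are coordinatewise, $0/0=0$, and $a=1-\beta$ with $\beta\in(0,1)$. Given a gradient estimate $g_k$ at $x_k$, Adan computes

$$
\begin{aligned}
g_k'&=g_k+a(g_k-g_{k-1}), & m_k&=am_{k-1}+\beta g_k',\\
n_k&=an_{k-1}+\beta (g_k')^2, & x_{k+1}&=x_k-\eta\,\frac{m_k}{\sqrt{n_k}+\varepsilon}.
\end{aligned}\tag{1}
$$

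This is the iteration of [1, Algorithm 1] with three equal momentum coefficients, no weight decay and no restart. The stabilizer $\varepsilon\ge0$ may be a vector.

We start from $m_{-1}=n_{-1}=0$ and $g_{-1}=g_0$. For $\varepsilon=0$ this coincides with the bias-corrected implementation under the warm-up schedule $\eta\sqrt{1-a^{k+1}}$.

It is convenient to rescale:

$$
U_k=\frac{m_k}{\beta},\quad S_k=\frac{n_k}{\beta},\quad \hat\varepsilon=\frac{\varepsilon}{\sqrt\beta},\quad N_k=\sqrt{S_k}+\hat\varepsilon,\quad \alpha=\eta\sqrt\beta .
$$

Then the step is $u_k:=x_{k+1}-x_k=-\alpha U_k/N_k$, and $N_{k+1}\ge\sqrt a\,N_k$.

### 3.2 Two Properties of the Adan Update

Both lemmas hold for an arbitrary sequence $g_k$. They are proved in Appendix B.1.

**What the Second Moment Measures.** Put $\Delta_k=g_k-g_{k-1}$ and $b_0=P_0=Q_0=0$. For $k\ge1$ define

$$
b_k=ab_{k-1}+g_k,\qquad P_k=aP_{k-1}+g_k^2,\qquad Q_k=aQ_{k-1}+\Delta_k^2 .
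$$

**Lemma 1.** *We have $U_k=ab_k+g_k$ and $S_k=g_k^2+aP_k+a(1+a)Q_k$.*

So Adan's second moment combines Adam's accumulator $P_k$ with the gradient-variation accumulator $Q_k$ used by optimistic methods. This identifies the effect of the correlation term that [1] deliberately keeps in $n_k$.

**A Speed Limit.** The usual bound on a step is $|u_k|\le\eta$. A trajectory that stays in a bounded region must move much more slowly.

**Lemma 2.** *If a coordinate of $x_0,\dots,x_k$ stays in an interval of length $2R$, then in that coordinate $|u_k|\le\max\{2\alpha,(32R\alpha^2)^{1/3}\}$.*

For $\beta\approx1/K$ and $\eta\approx R/\sqrt K$, this improves $RK^{-1/2}$ to $RK^{-2/3}$. The exponent $4/3$ comes from squaring this bound.

## 4 Convergence Analysis

Write $\delta_k=f(x_k)-f(x^*)$. The letters $c,C,C'$ denote positive absolute constants.

**Assumption 1 (coordinatewise smoothness).** The function $f$ is convex and has a minimizer $x^*$. For some $\nu\in[0,1]$ and $L_i>0$,

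$$
f(y)\le f(x)+\langle s,y-x\rangle+\sum_iL_i|y_i-x_i|^{1+\nu}\qquad\text{for all }x,y\text{ and }s\in\partial f(x).
$$

The case $\nu=1$ covers $\nabla^2f\preceq2\,\mathrm{diag}(L)$. The case $\nu=0$ covers nonsmooth functions whose subgradients satisfy $|s_i|\le L_i/2$.

**Assumption 2 (unbiased oracle with bounded noise).** The conditional mean $s_k$ of $g_k$ given the past lies in $\partial f(x_k)$, and $|g_{k,i}-s_{k,i}|\le\sigma_i$.

**Assumption 3 (bounded sublevel set).** For some $\Gamma>0$ with $\Gamma\ge\delta_0$, every $x$ with $f(x)-f(x^*)\le\Gamma$ satisfies $\|x-x^*\|_\infty\le R_0$.

**Upper Bound.** Define

$$
p=\min\Big\{\frac{1+3\nu}{2},\ \frac{2(1+\nu)}{3}\Big\}.
$$

The following two results are proved in Appendix B.2.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\|x_0-x^*\|_\infty\le R$. Run (1) with $\beta\le1/50$, $\eta=8R\sqrt\beta$ and any $\varepsilon\ge0$. Let $\mathcal K$ be the first $k$ with $\|x_k-x^*\|_\infty>R$, and put*

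$$
\mathcal E=\|L\|_1R^{1+\nu}\beta^{p}+(\|\sigma\|_1+\|\varepsilon\|_1)R\sqrt\beta .
$$

*Then for every $K$,*

$$
\mathbb E\big[\delta_K\mathbf 1\{\mathcal K\ge K\}\big]\le2e^{-\beta K/5}\delta_0+C\mathcal E,\qquad
\mathbb E\,\delta_{\min(\mathcal K,K)}\le2\delta_0+C(1+\beta K)\mathcal E. \tag{2}
$$

*If $\nu=1$ and $\varepsilon_i\ge8\eta\beta L_i$ for all $i$, then (2) also holds with $p=2$.*

The second inequality shows that the iterates are unlikely to leave a sublevel set. This gives a guarantee with no hypothesis on the trajectory.

**Corollary 1.** *Let Assumptions 1–3 hold. Take $R=20R_0$, $\beta=10\ln K/K\in(0,1/50]$ and $\eta=8R\sqrt\beta$. If $C'\mathcal E\ln K\le\epsilon\le\Gamma$, then $\delta_K\le\epsilon$ with probability at least $3/4$. In particular, for $\varepsilon=0$ it suffices to take*

$$
K=\tilde O\Big(\big(\|L\|_1R_0^{1+\nu}/\epsilon\big)^{1/p}+\big(\|\sigma\|_1R_0/\epsilon\big)^2\Big).
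$$

*For $\nu=1$ and $\varepsilon_i=8\eta\beta L_i$, the same holds with $1/p$ replaced by $1/2$.*

With $\varepsilon=0$ the tuning involves none of $L$, $\sigma$ and $\nu$. One run therefore has rate $K^{-4/3}$ on smooth problems and $K^{-1/2}$ on noisy or nonsmooth ones. For $\nu\le1/5$, the exponent $p$ equals that of Nesterov's universal method.

**Lower Bound.** For $\nu>1/5$ the smaller exponent is a property of Adan itself. The proof is in Appendix B.3.

**Theorem 2.** *Fix $\nu\in[0,1]$, $R_0>0$, $K\ge2$ and $1\le\chi\le\sqrt K$. Run (1) with $\varepsilon=0$ and any $\eta>0$, $\beta\in(0,1)$. There are a problem satisfying Assumptions 1–3 and a number $\epsilon\le\Gamma$ such that $\delta_K\ge\epsilon$ with probability at least $1/2$, and*

$$
\epsilon\ \ge\ c\Big(\|L\|_1R_0^{1+\nu}(\chi K)^{-2(1+\nu)/3}+\chi\,\frac{\|\sigma\|_1R_0}{\sqrt K}\Big). \tag{3}
$$

*If $\nu=1$ and $\eta\sqrt{1-a^K}>R_0/(\chi\sqrt K)$, the problem can be taken noiseless.*

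Take $\chi$ to be a small power of $K$. Then (3) rules out every exponent above $2(1+\nu)/3$, for every tuning that keeps the noise term optimal up to a factor $K^{o(1)}$. So $p$ is exact for all $\nu\ge1/5$, and it equals $4/3$ in the smooth case.

**Proximal Step.** The weight decay in [1] is derived from a proximal subproblem. We place a fixed proper closed convex function $h$ in that subproblem:

$$
x_{k+1}=\arg\min_x\Big\{h(x)+\langle m_k,x\rangle+\frac1{2\eta}\|x-x_k\|_{D_k}^2\Big\}. \tag{4}
$$

Here $m_k$ is computed as in (1) from $g_k=\nabla f(x_k)$. Unlike the momentum of FISTA, it contains no information about $h$. The next result is proved in Appendix B.4.

**Theorem 3.** *Let $f$ be convex, let $x^*$ minimize $F=f+h$, and let $x_0$ minimize $h$. Given $0<\mu<\ell$, take $\beta=\sqrt{\mu/\ell}$ and $\eta=1/(\beta\ell)$. Suppose that the matrices $D_k\succ0$, which may depend on the trajectory, satisfy $D_{k+1}\succeq\sqrt a\,D_k$. Suppose also that for every $k$, the function $f$ is $\ell$-smooth in $\|\cdot\|_{D_k}$ and $F(x)-F(x^*)\ge\frac\mu2\|x-x^*\|_{D_k}^2$ for all $x$. Then*

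$$
F(x_k)-F(x^*)\le\frac43\Big(1-\frac17\sqrt{\frac\mu\ell}\Big)^k\big(f(x_0)-f(x^*)\big).
$$

Adan's metric $D_k=\mathrm{diag}(\sqrt{n_k}+\varepsilon)$ always satisfies $D_{k+1}\succeq\sqrt aD_k$. Let $\kappa$ be the Euclidean condition number, and assume $\|g_k\|_\infty\le c_\infty/3$ as in [1]. For a scalar $\varepsilon>0$, the complexity is then $O\big(\sqrt{\kappa(1+c_\infty/\varepsilon)}\,\log(1/\epsilon)\big)$. The metric need not converge, and its increases need not be summable.

## 5 Conclusion

Nesterov acceleration survives Adan's denominator in part. Without any knowledge of the scale of the problem, Adan attains the exponent $4/3$ together with the optimal noise term, and no tuning with that noise term does better. The loss comes from collisions that occur while the denominator is too small. When the denominator dominates the curvature, Nesterov's rates return.

## Appendix A: Discussion on Convergence Results

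The radius in Corollary 1 is that of a sublevel set, which can be much larger than $\|x_0-x^*\|_\infty$. Assumptions 1 and 3 together force $\|L\|_1R_0^{1+\nu}\ge d\,\Gamma$, so the corollary depends implicitly on the dimension. Theorem 1 does not use Assumption 3.

Theorem 2 concerns the last iterate and constant hyperparameters. It leaves open whether a tuning that gives up the optimal noise term can be faster on noiseless problems. We do not cover unequal momentum coefficients, the initialization $m_0=g_0$, or the metric-dependent regularizer of [1].

## Appendix B: Technical Proofs

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Both identities hold at $k=0$. The induction step follows from the recursions $U_k=aU_{k-1}+g_k'$ and $S_k=aS_{k-1}+(g_k')^2$, together with

$$
g_k'=(1+a)g_k-ag_{k-1},\qquad (g_k')^2=(1+a)g_k^2-ag_{k-1}^2+a(1+a)\Delta_k^2 .\qquad\square
$$

*Proof of Lemma 2.* Put $z=U_k/N_k$. By symmetry we may assume $z>2$. For $0\le s\le k+1$, Cauchy–Schwarz gives

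$$
|U_k-a^sU_{k-s}|=\Big|\sum_{j<s}a^jg'_{k-j}\Big|\le\sqrt s\,N_k .
$$

Taking $s=k+1$ shows that $z^2\le k+1$. Hence $t=\lfloor z^2/4\rfloor$ satisfies $z^2/8\le t\le k$.

For $1\le s\le t$ we obtain $a^sU_{k-s}\ge zN_k/2>0$. Since $N_k\ge a^sN_{k-s}$, this gives $U_{k-s}/N_{k-s}\ge z/2$. So the previous $t$ steps all point the same way, and

$$
2R\ge x_{k-t}-x_k\ge t\alpha z/2\ge\alpha z^3/16 .
$$

Therefore $|u_k|=\alpha z\le(32R\alpha^2)^{1/3}$. $\square$

### B.2 Proofs of Theorem 1 and Corollary 1

Here $\alpha=8\beta R$. Put $\tau=\beta/4$, $e_k=x_k-x^*$ and $v=13R\beta^{2/3}\le R$. By Lemma 2, $\|u_k\|_\infty\le v$ for $k<\mathcal K$. Consequently $\|e_k\|_\infty\le2R$ for $k\le\mathcal K$. By Lemma 1, $g_k^2\le S_k$ and $Q_k\le S_k$.

Fix $k<\mathcal K$. In scalar formulas we drop the coordinate index and the index $k$. A subscript $+$ stands for the index $k+1$, and $\Delta=\Delta_{k+1}$.

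**Step 1: function values.** For every $y\in\mathbb R^d$, convexity and Assumption 1 give

$$
f(x_{k+1})+\langle s_{k+1},y-u_k\rangle\le f(x_k+y)\le f(x_k)+\langle s_k,y\rangle+\sum_iL_i|y_i|^{1+\nu}.
$$

Optimize over $y$, and add $\tau$ times the inequality $\delta_{k+1}\le\langle s_{k+1},e_{k+1}\rangle$. This yields

$$
(1+\tau)\delta_{k+1}\le\delta_k+\langle s_{k+1},u_k+\tau e_{k+1}\rangle-\sum_iB_i, \tag{5}
$$

where $B=\sup_{t\ge0}\big(t|s_+-s|-Lt^{1+\nu}\big)\ge0$.

Let $\Lambda(t)=8Lt^\nu+4\sigma$. This function is nondecreasing, and $\Lambda(t)/t$ is nonincreasing. Evaluating the supremum at $4t$ gives $B\ge4t(|\Delta|-\Lambda(t)/2)$. So for $t>0$,

$$
|\Delta|\ge\Lambda(t)\quad\Longrightarrow\quad t|\Delta|\le B/2. \tag{6}
$$

**Step 2: kinetic energy.** Let $T=\alpha b^2/(2N)$. We claim that

$$
g_+u+\sqrt a\,T_+\le a^2T-\frac{\alpha g^2}{2N}+\frac{\alpha\Delta^2}{N_+}+J, \tag{7}
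$$

where $J=\min\{v|\Delta|,\ \alpha\Delta^2/(2N)\}$ if $N_+>2N>0$, and $J=0$ otherwise.

If $N=0$, then $g=b=u=0$ and $b_+=\Delta$, so (7) holds. Now let $N>0$. By Lemma 1, $U=ab+g$ and $b_+=U+\Delta$. Multiplying $g_+=b_+-ab$ by $u=-\alpha U/N$ gives

$$
g_+u=\frac{\alpha}{2N}\big(a^2b^2-b_+^2+\Delta^2-g^2\big).
$$

Thus $g_+u+T_+=a^2T-\frac{\alpha g^2}{2N}+\frac\alpha2Z$, where

$$
Z=\frac{\Delta^2}{N}+b_+^2\Big(\frac1{N_+}-\frac1N\Big)=\frac{\Delta^2}{N_+}-(U^2+2U\Delta)\Big(\frac1N-\frac1{N_+}\Big).
$$

If $N_+\le2N$, the first form and $N_+\ge\sqrt aN$ give $\frac\alpha2Z\le\alpha\Delta^2/N_++(1-\sqrt a)T_+$.

If $N_+>2N$, the first form gives $Z\le\Delta^2/N$, and the second gives $\frac\alpha2Z\le\alpha\Delta^2/N_++|u||\Delta|$. This proves (7).

**Step 3: the denominator and the cross term.** Let $M=\sqrt{S+\hat\varepsilon^2}$, so that $N\le\sqrt2M$. Since $g_+'=g+(1+a)\Delta$, we have $(g_+')^2\le5(g^2+\Delta^2)$. Hence

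$$
M_+-\sqrt aM\le\frac{(g_+')^2+\beta\hat\varepsilon^2}{M_+}\le\frac{8g^2}{N}+\frac{8\Delta^2}{N_+}+\beta\hat\varepsilon. \tag{8}
$$

Next, $-abu=\frac\alpha N(a^2b^2+abg)\le3T+\frac{\alpha g^2}{2N}$. Therefore

$$
g_+e_+=b_+e_+-abe-abu\le b_+e_+-abe+3T+\frac{\alpha g^2}{2N}. \tag{9}
$$

Define

$$
G=\sqrt a\,T+\frac{\alpha M}{20},\qquad X=-\tau be,\qquad E=G+X .
$$

By the AM–GM inequality, $G\ge2\alpha|b|\big(\sqrt aM/(40N)\big)^{1/2}\ge\alpha|b|/4$. If $|e|\le2R$, then $|X|\le\alpha|b|/16\le G/4$. So at every index up to $\mathcal K$ we have $E\ge3|X|\ge0$, and

$$
\sqrt aG+aX\le\sqrt aE+(1-\sqrt a)E/3\le(1-\beta/3)E .
$$

Now add (7), $\alpha/20$ times (8), and $\tau$ times (9). The total coefficient of $\alpha g^2/N$ is $-\frac12+\frac25+\frac\tau2<0$. The coefficient of $T$ is $a^2+3\tau\le a$. We obtain

$$
g_+(u+\tau e_+)+E_+\le(1-\beta/3)E+\frac{2\alpha\Delta^2}{N_+}+J+\alpha\beta\hat\varepsilon. \tag{10}
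$$

**Step 4: the two error terms.** For a threshold $\theta\ge0$, write

$$
I(\theta)=\frac{\Delta^2}{2\sqrt{Q_+}}\,\mathbf 1\{\sqrt{Q_+}\le\theta\}.
$$

Put $\theta_1=\Lambda(2\alpha\sqrt\beta)/\sqrt\beta$ and $\theta_2=6\Lambda(v)$. We show that

$$
\frac{2\alpha\Delta^2}{N_+}\le\frac B2+2\alpha\beta\theta_1+4\alpha I(\theta_1),\qquad J\le\frac B2+12vI(\theta_2). \tag{11}
$$

We may assume $\Delta\ne0$. For the first inequality, put $r=|\Delta|/N_+$, so that the left side is $2\alpha r|\Delta|$. There are three cases.

- If $|\Delta|\ge\Lambda(2\alpha r)$, it is at most $B/2$ by (6).
- If $|\Delta|<\Lambda(2\alpha r)$ and $r\le\sqrt\beta$, it is at most $2\alpha\beta\theta_1$.
- If $|\Delta|<\Lambda(2\alpha r)$ and $r>\sqrt\beta$, then $\sqrt{Q_+}\le N_+<\Lambda(2\alpha r)/r\le\theta_1$. So it is at most $4\alpha I(\theta_1)$.

For the second inequality, assume $N_+>2N$. Then $S\le S_+/4$, and

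$$
\tfrac{\sqrt3}{2}\sqrt{S_+}\le|g_+'|\le|g|+2|\Delta|\le\tfrac12\sqrt{S_+}+2|\Delta| .
$$

Hence $\sqrt{Q_+}\le\sqrt{S_+}\le6|\Delta|$. If $|\Delta|\ge\theta_2/6$, then $J\le B/2$ by (6). Otherwise $\sqrt{Q_+}\le\theta_2$, and $J\le v|\Delta|\le12vI(\theta_2)$.

In the special case $\nu=1$ and $\hat\varepsilon\ge8\alpha L$, we may take $\theta_2=48\sigma$ instead. Indeed, $J\le t|\Delta|$ with $t=|\Delta|/(16L)$, and $\Lambda(t)=|\Delta|/2+4\sigma$. So (6) applies whenever $|\Delta|\ge8\sigma$.

Define

$$
w=4\alpha\theta_1+12v\theta_2,\qquad W=4\alpha\max\{\theta_1-\sqrt Q,0\}+12v\max\{\theta_2-\sqrt Q,0\},
$$

so that $0\le W\le w$. Combining (11) with Lemma 3 in Appendix B.5 gives

$$
\frac{2\alpha\Delta^2}{N_+}+J\le B+W-W_++\tfrac32\beta w\le B+(1-\beta/5)W-W_++2\beta w. \tag{12}
$$

**Step 5: conclusion.** Let $V_k=(1+\tau)\delta_k+\sum_i(E_{k,i}+W_{k,i})$. Then $V_k\ge\delta_k$ for $k\le\mathcal K$. By (5), (10) and (12), for $k<\mathcal K$,

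$$
V_{k+1}\le(1-\beta/5)V_k+\beta\sum_i(2w_i+\alpha\hat\varepsilon_i)+\langle s_{k+1}-g_{k+1},\,u_k+\tau e_{k+1}\rangle. \tag{13}
$$

The last term has conditional mean zero. Substituting the parameters gives $\alpha\hat\varepsilon=8\varepsilon R\sqrt\beta$ and

$$
\alpha\theta_1=O\big(LR^{1+\nu}\beta^{(1+3\nu)/2}+\sigma R\sqrt\beta\big),\qquad v\theta_2=O\big(LR^{1+\nu}\beta^{2(1+\nu)/3}+\sigma R\beta^{2/3}\big).
$$

In the special case, $v\theta_2$ has no $L$ term. In both cases $\sum_i(2w_i+\alpha\hat\varepsilon_i)=O(\mathcal E)$.

It remains to bound $V_0$. Since $b_0=0$, we have $E_0\le\alpha(|g_0|+\hat\varepsilon)/20$. Assumption 1 at $y=x_0-\alpha\,\mathrm{sign}(s_0)$ gives $\alpha\|s_0\|_1\le\delta_0+\|L\|_1\alpha^{1+\nu}$. Hence $V_0\le2\delta_0+O(\mathcal E)$.

Multiply (13) by $\mathbf 1\{\mathcal K>k\}$ and take expectations:

$$
\mathbb E\big[V_{k+1}\mathbf 1\{\mathcal K\ge k+1\}\big]\le(1-\beta/5)\,\mathbb E\big[V_k\mathbf 1\{\mathcal K\ge k\}\big]+O(\beta\mathcal E).
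$$

Iterating proves the first bound in (2). Summing the increments in (13) up to $\min(\mathcal K,K)$ proves the second. $\square$

*Proof of Corollary 1.* By convexity and Assumption 3, $\|x-x^*\|_\infty>20R_0$ implies $f(x)-f(x^*)>20\Gamma$. The second bound in (2) therefore gives

$$
\Pr(\mathcal K\le K)\le\frac1{10}+O\Big(\frac{\mathcal E\ln K}{\Gamma}\Big).
$$

Assumption 1 at $x^*$ gives $\delta_0\le\|L\|_1R^{1+\nu}$. Also $e^{-\beta K/5}=K^{-2}\le\beta^p$. So the first bound in (2) and Markov's inequality give $\Pr(\delta_K>\epsilon,\ \mathcal K\ge K)=O(\mathcal E/\epsilon)$. For large $C'$, the two probabilities sum to at most $1/4$. $\square$

### B.3 Proof of Theorem 2

Rescale so that $R_0=1$, and start at the origin. Put $H_t=\sum_{j=0}^{t-1}a^j$ and $v_t=\alpha\sqrt{H_t}$, so that $v_K=\eta\sqrt{1-a^K}$. Let $\phi$ be the Huber function: $\phi(s)=s^2/2$ for $|s|\le1$, and $\phi(s)=|s|-\frac12$ otherwise.

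**Case 1: $v_K\le1/(\chi\sqrt K)$.** On $\mathbb R^2$ take

$$
f(y,z)=\phi(y+z-1)+\phi(y-z).
$$

Assumption 1 holds with $L=(8,8)$ for every $\nu$. Assumption 3 holds with $\Gamma=\frac12$. Add independent symmetric noise $\xi_k=\pm(\bar\sigma,-\bar\sigma)$, where $\bar\sigma=48\sqrt K/\chi$.

Fix $k$, and equip sequences with the inner product $\langle q,\tilde q\rangle=\sum_{j\le k}a^{k-j}q_j\tilde q_j$. In each coordinate, the step equals $-\alpha\langle\mathbf 1,g'/\|g'\|\rangle$.

Split the corrected gradient linearly as $g'=\xi'+s'$. Then $|\xi_j'|\ge\bar\sigma$ and $|s_j'|\le6$, so

$$
\Big\|\frac{g'}{\|g'\|}-\frac{\xi'}{\|\xi'\|}\Big\|\le\frac{2\|s'\|}{\|\xi'\|}\le\frac{12}{\bar\sigma}.
$$

The sequences $\xi'$ of the two coordinates are opposite, and $\alpha\|\mathbf 1\|\le v_K$. So $y+z$ changes by at most $24v_K/\bar\sigma\le1/(2K)$ per step. Hence $\delta_K\ge\phi(\frac12)=\frac18$ surely. Since $\chi\|\sigma\|_1/\sqrt K=96$, the value $\epsilon=\frac18$ satisfies (3).

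**Case 2: $v_K>1/(\chi\sqrt K)$.** Consider a coordinate whose gradient is zero for at least one step and then equals a constant $-\omega<0$. From then on its corrected gradients lie in $[-2\omega,-\omega]$. So its $j$-th nonzero step is positive and has a length $l_j\in[v_j/2,v_j]$ that does not depend on $\omega$.

Put $\bar v=\frac12(\chi K)^{-2/3}$, and let $t$ be the least index with $v_t\ge\bar v$. Since $H_j/j$ is nonincreasing, $v_j\ge\sqrt j/(\chi K)$ for $j\le K$. It follows that

$$
t\le\lceil\bar v^2\chi^2K^2\rceil\le\lceil K/4\rceil\le K-1,\qquad \bar y:=\sum_{j<t}l_j\le\bar v^3\chi^2K^2=\frac18 .
$$

We now arrange for a coordinate $y$ to receive the gradient $0$ at times $k<K-t$, and $-\omega$ at times $K-t,\dots,K-1$. Then $y_{K-1}=\bar y$ and $y_K\ge\bar y+\bar v/2$.

*Any $\nu$, with arbitrarily small noise.* Take $f(y)=\max\{|y|-\bar y,0\}^{1+\nu}$, using the subgradient $0$ on $[-\bar y,\bar y]$. The assumptions hold with $L=2$, $x^*=0$ and $\Gamma=\frac14$.

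Before time $K-t$ there is no noise. From then on, the noise equals $-\omega$ with probability $1-\frac1{2K}$, and $(2K-1)\omega$ otherwise. With probability at least $\frac12$, the gradients are as required, and then $\delta_K\ge\epsilon:=(\bar v/2)^{1+\nu}$. For small $\omega$, inequality (3) holds.

*The case $\nu=1$, without noise.* Let $\psi(s)=\phi(\max\{s,0\})$. Add clock coordinates $z_1,\dots,z_{K-1}$, and set $z_0\equiv1$. Define

$$
\Phi=\sum_{j=1}^{K-1}\psi(z_{j-1}-z_j)+\psi\Big(\sum_{j=K-t}^{K-1}\psi(3z_j/\alpha)-y\Big),
$$

$$
f=\max\{|y|-\bar y,0\}^2+\frac1K\sum_{j=1}^{K-1}\max\{|z_j|-\tfrac18,0\}^2+\omega\Phi .
$$

The function $\Phi$ is nonnegative and convex, and its gradient is Lipschitz. Choose $\omega\le\bar v^2/4$ so small that Assumption 1 holds with $\|L\|_1\le3$.

We claim that at each time $1\le k\le K-1$ we have $z_k=\alpha$, while the later clock coordinates are zero and have received only zero gradients at earlier times. Indeed, $\psi'(0)=0$, so at time $k\ge0$ the only later clock coordinate with a nonzero gradient is $z_{k+1}$. That gradient is negative, and a first nonzero gradient produces a step of length exactly $\alpha$. The claim follows by induction.

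Before time $K-t$, the argument of the last term of $\Phi$ is zero. At times $K-t,\dots,K-1$ it is at least $\psi(3)-\bar y>1$, where $\psi'=1$. So $y$ receives the required gradients. Since $f(x^*)\le f(0)=\omega/2$, we get

$$
\delta_K\ge\frac{\bar v^2}4-\frac\omega2\ge\epsilon:=\frac{(\chi K)^{-4/3}}{32}.
$$

Finally, take $\Gamma=1/(16K)$, which exceeds both $\epsilon$ and $\delta_0$. On the corresponding sublevel set we have $f\le1/(8K)$. So this set lies in $[-\frac12,\frac12]^K$, and Assumption 3 holds. $\square$

### B.4 Proof of Theorem 3

In this proof $\delta_k=F(x_k)-F(x^*)$, $e_k=x_k-x^*$ and $\tau=\beta/4$. Let $r_0=0\in\partial h(x_0)$. Optimality in (4) gives $r_{k+1}\in\partial h(x_{k+1})$ with $\ell D_ku_k=-U_k-r_{k+1}/\beta$. Put

$$
q_k=b_k+r_k/\beta,\qquad Y_k=h(x^*)-h(x_k)+\langle r_k,e_k\rangle\ge0 .
$$

We drop indices as in B.2. By Lemma 1,

$$
\Delta=q_++\ell D_ku,\qquad g_++r_+=q_+-aq-\frac a\beta(r_+-r). \tag{14}
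$$

Let $\|\cdot\|$ be the norm of $\ell D_k$, and let $\|\cdot\|_*$ be its dual. Smoothness and convexity give $\delta_+-\delta\le\langle g_++r_+,u\rangle-\frac12\|\Delta\|_*^2$. Substitute (14) and use $\langle r_+-r,u\rangle\ge0$:

$$
\delta_++\tfrac12\|q_+\|_*^2\le\delta-a\langle q,u\rangle-\tfrac12\|u\|^2. \tag{15}
$$

Convexity also gives $\delta_++Y_+\le\langle g_++r_+,e_+\rangle$ and $Y_+-Y\le\langle r_+-r,e_+\rangle$. With $A=Y/\beta-\langle q,e\rangle$, these two inequalities and (14) yield

$$
\delta_++A_+\le aA-a\langle q,u\rangle. \tag{16}
$$

Set $D_{-1}=D_0$ and define

$$
V_k=(1+\tau)\delta_k+\frac1{2\ell}\,q_k^\top D_{k-1}^{-1}q_k+\tau A_k .
$$

Add (15) to $\tau$ times (16), and maximize the right side over $u$. Since $D_k^{-1}\preceq a^{-1/2}D_{k-1}^{-1}$ and $\sqrt a\,(1+\tau)^2\le1$, we obtain

$$
V_{k+1}\le aV_k+\big(1-a(1+\tau)\big)\delta_k=aV_k+\frac{\beta(3+\beta)}4\,\delta_k .
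$$

Completing the square in $q_k$ and using the growth condition gives

$$
V_k\ge(1+\tau)\delta_k-\frac{\tau^2\ell}2\|e_k\|_{D_{k-1}}^2\ge\frac{15+4\beta}{16}\,\delta_k .
$$

Hence $V_{k+1}\le(a+\frac{16}{19}\beta)V_k\le(1-\beta/7)V_k$. Finally, $q_0=0$, so $V_0\le\frac54(\delta_0+Y_0)=\frac54\big(f(x_0)-f(x^*)\big)$. The claim follows from $\delta_k\le\frac{16}{15}V_k$. $\square$

### B.5 Auxiliary Lemma

**Lemma 3.** *Let $Q\ge0$, $Q_+=aQ+\Delta^2$ and $\theta\ge0$. Then*

$$
\frac{\Delta^2}{2\sqrt{Q_+}}\,\mathbf 1\{\sqrt{Q_+}\le\theta\}\le\max\{\theta-\sqrt Q,0\}-\max\{\theta-\sqrt{Q_+},0\}+\beta\theta .
$$

*Proof.* The right side equals $\min\{\sqrt{Q_+},\theta\}-\min\{\sqrt Q,\theta\}+\beta\theta$. Since $1-\sqrt a\le\beta$, it is at least

$$
\min\{\sqrt{Q_+},\theta\}-\min\{\sqrt{aQ},\theta\}.
$$

This difference is always nonnegative. When $\sqrt{Q_+}\le\theta$, it equals $\sqrt{Q_+}-\sqrt{aQ}\ge\Delta^2/(2\sqrt{Q_+})$. $\square$
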